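\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\no}{n_{\mathsf{o}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\xc}[1]{\par\smallskip\noindent{\em #1} }
\newcommand{\mab}[1]{\par\smallskip\noindent\textbf{#1} }

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title[Convergence Rate of Minimum Energy Control]{On the Convergence Rate of Minimum Energy Control for Stationary Linear Systems}
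\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the finite-horizon minimum control energy approaches its infinite-horizon limit for uniformly controllable linear systems with bounded, stationary, ergodic coefficients. For every horizon $T$ beyond the controllability time, the mean excess energy is at least $T^{-1}\sum_j\log(1+e^{-2|\lambda_j|T})$, where the $\lambda_j$ are the Lyapunov exponents. This bound is best possible for every choice of exponents. If at most one exponent is zero, almost every realization achieves the time-invariant rate $O(1/T)$ along a sequence of horizons. With two zero exponents, an analytic quasi-periodic system can converge arbitrarily slowly at all large horizons, for almost every phase.
\end{abstract}

\section{Introduction}

Throughout, $\bF$ stands for $\R$ or $\C$. This paper concerns linear systems whose coefficients are driven by a flow:
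\begin{equation}\label{eq:sys}
\dot x(t)=A(\sigma_t\omega)x(t)+B(\sigma_t\omega)u(t),\qquad x(t)\in\bF^n,\quad u(t)\in\bF^m.
\end{equation}
Here $\sigma_t$ is a measurable, measure-preserving, ergodic flow on a standard probability space $\Omega$, and $A$ and $B$ are bounded measurable matrix functions on $\Omega$. The class includes time-invariant, periodic, and quasi-periodic systems, as well as systems with stationary random coefficients. The controller knows the realization $\omega$.

Let $\Phi(t)$ be the transition matrix of the uncontrolled system, and let $\lambda_1,\dots,\lambda_n$ be its Lyapunov exponents, of which $\no$ are zero. The {\em controllability Gramian} is
\[
W(T,\omega):=\int_0^T\Phi(t)^{-1}B(\sigma_t\omega)B(\sigma_t\omega)^\dagger\Phi(t)^{-\dagger}\,\rd t .
\]
When $W(T)$ is invertible, the least energy $\int_0^T\|u\|^2\rd t$ that steers $x_0$ to the origin at time $T$ equals $x_0^\dagger W(T)^{-1}x_0$.

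\begin{definition}[Uniform controllability]
System~\eqref{eq:sys} is {\em uniformly controllable in time $h>0$} if there is a $c_0>0$ such that $W(h,\omega)\geq c_0I$ for all $\omega$.
\end{definition}

For a time-invariant pair, this is ordinary controllability and $h$ is arbitrary. The infinite-horizon problem reads as follows:

\begin{problem}[Infinite-horizon minimum energy control]\label{prob}
Given $\omega$ and $x(0)=x_0$, minimize $\int_0^\infty\|u(t)\|^2\rd t$ over the controls $u\in\mathrm{L}^2([0,\infty),\bF^m)$ for which $x(t)\to0$.
\end{problem}

Belabbas and Chen~\cite{BC} showed that, for a stabilizable time-invariant pair, Problem~\ref{prob} is solvable for all $x_0$ exactly when $A$ has no imaginary eigenvalue. For controllable pairs they also identified the limit of $W(T)^{-1}$, and found that imaginary eigenvalues slow the convergence to the rate $1/T$. We ask how much faster the convergence can be made, and how much of that rate survives time variation.

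For a uniformly controllable system, $W(T)^{-1}$ decreases to a limit $K=K(\omega)\geq0$. We set
\[
\Delta(T):=W(T)^{-1}-K\quad\mbox{and}\quad \cE(T):=\bE\,\tr\big(B^\dagger\Delta(T)B\big),
\]
and call $\cE(T)$ the {\em mean excess energy}. If an impulse $\xi$ with identity covariance enters through the input channel, so that $x_0=B\xi$, then $\cE(T)$ is the expected price of the deadline $T$. It does not depend on the state coordinates. Our main theorem gives its infimum.

\begin{theorem}\label{th:main}
If system~\eqref{eq:sys} is uniformly controllable in time $h$, then
\begin{equation}\label{eq:main}
\cE(T)\geq\frac1T\sum_{j=1}^n\log\big(1+e^{-2|\lambda_j|T}\big)\qquad\mbox{for all }T\geq h.
\end{equation}
For every $T>0$ and all $\lambda_1,\dots,\lambda_n\in\R$, the right-hand side is the infimum of $\cE(T)$ over the systems that have these exponents and are uniformly controllable in time $T$.
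\end{theorem}

\mab{The time-invariant case.} For constant $(A,B)$ there is no averaging, and the $\lambda_j$ are the real parts of the eigenvalues of $A$. Thus, each imaginary eigenvalue costs at least $(\log2)/T$ at {\em every} horizon, whatever the inputs and the Jordan structure. An eigenvalue at distance $\epsilon$ from the imaginary axis costs a comparable amount until $T\approx1/\epsilon$, which accounts for the slowdown seen numerically in~\cite[Figure~2]{BC}. No constant larger than $\log 2$ works in all dimensions, even for real single-input time-invariant pairs.

\mab{The issue with two zero exponents.} The existence criterion of~\cite{BC} carries over to almost every realization of a uniformly controllable system, with zero exponents in place of imaginary eigenvalues. The rate does not. If $\no=1$, we prove that almost surely $\|\Delta(T)\|=O(1/T)$ along a sequence of horizons depending on $\omega$. If $\no=2$, the two neutral modes can take turns being slow. We construct analytic quasi-periodic systems for which, almost surely, $\|\Delta(T)\|$ exceeds a prescribed function tending to zero at {\em all} large horizons.

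\mab{Earlier work.} In the time-invariant setting, Priola and Zabczyk~\cite{PZ} studied when the limiting energy vanishes, and Umezu and Sato~\cite{US} obtained limits of rescaled Gramians. For time-varying systems, the closest work concerns the dual problem, the Kalman filter without process noise. Gurumoorthy et al.~\cite{Gur} and Bocquet et al.~\cite{Boc} proved that the error covariance collapses onto the unstable--neutral subspace, with exponential rates for the decaying directions; in~\cite{Boc} the neutral directions are treated under an additional hypothesis. Riccati equations with stationary coefficients are studied under a detectability assumption in~\cite{Bou}, and through exponential dichotomies in~\cite{JONNF}.

Our existence theorem is close to these results, and could also be derived using the recurrence theorems of Kesten~\cite{Kes} and Atkinson~\cite{Atk}. The contributions for which we know no precedent are the bound~\eqref{eq:main}, its sharpness, and the distinction between one and two zero exponents.

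\mab{Outline of our approach:} The results are stated in Section~\ref{sec:results}. Section~\ref{sec:exist} proves a quantitative recurrence lemma and the existence theorem. The lemma combines an exact identity for a damped integral with Fatou's lemma, a device borrowed from Kotani theory~\cite{Kot}. In Section~\ref{sec:lower}, we express $\int_T^{2T}\cE$ through the growth of $\det W$ when the horizon is doubled, and bound that growth by majorization. Section~\ref{sec:path} treats individual realizations, and Section~\ref{sec:ex} contains the examples. The quasi-periodic ones use rational approximation in the manner of Anosov and Katok~\cite{AK}, together with Yoccoz's idea of interlacing the scales of several frequencies~\cite[Appendix~1]{Yoc}.

\mab{Notations:} We write $Z^\dagger$ for the conjugate transpose of $Z$, $Z^{-\dagger}$ for its inverse, and $s_1(Z)\geq s_2(Z)\geq\cdots$ for the singular values. We set $\lambda^\pm:=\max(\pm\lambda,0)$ and $\bT:=\R/\mathbb{Z}$, and we often omit $\omega$.

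\section{Main Results}\label{sec:results}

From here on, system~\eqref{eq:sys} is uniformly controllable in time $h$. We begin with some identities. For $0\leq t\leq S$, the matrix
\begin{equation}\label{eq:X}
X(t):=W(S-t,\sigma_t\omega)=\Phi(t)\,[W(S,\omega)-W(t,\omega)]\,\Phi(t)^\dagger
\end{equation}
satisfies
\begin{equation}\label{eq:Xdot}
\dot X=AX+XA^\dagger-BB^\dagger .
\end{equation}
On $[0,S-h]$, its inverse is bounded by $1/c_0$ and solves
\begin{equation}\label{eq:ric}
\dot K+A^\dagger K+KA-KBB^\dagger K=0.
\end{equation}
Letting $S\to\infty$ in the integrated equation shows that $t\mapsto K(\sigma_t\omega)$ is a bounded solution of~\eqref{eq:ric}. Let $\Phi_K$ and $W_K$ be the transition matrix and the Gramian of the closed-loop pair $(A-BB^\dagger K,B)$.

\begin{proposition}\label{prop:square}
The following items hold for every $\omega$:
\begin{enumerate}
\item $W_K(T)^{-1}=\Delta(T)$ for $T\geq h$. In particular, the closed-loop pair is uniformly controllable in time $h$.
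\item The infimum in Problem~\ref{prob} is $x_0^\dagger Kx_0$. It is attained if and only if $\Phi_K(t)x_0\to0$, and the unique minimizer is then $u=-B^\dagger Kx$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $v:=u+B^\dagger Kx$. By~\eqref{eq:ric},
\begin{equation}\label{eq:square}
\int_0^T\|u\|^2\rd t=x_0^\dagger K(\omega)x_0-x(T)^\dagger K(\sigma_T\omega)x(T)+\int_0^T\|v\|^2\rd t.
\end{equation}
The map $u\mapsto v$ is a bijection between the controls giving $x(T)=0$ for the open-loop pair and those doing so for the closed-loop pair. Minimizing over them proves item~1.

If $u$ is feasible for Problem~\ref{prob}, then~\eqref{eq:square} shows that its cost is $x_0^\dagger Kx_0+\int_0^\infty\|v\|^2\rd t$. The finite-horizon minimizers, extended by zero, are feasible and their costs tend to $x_0^\dagger Kx_0$. Hence a minimizer must have $v=0$. This choice has finite energy by~\eqref{eq:square}, so it is feasible exactly when $\Phi_K(t)x_0\to0$.
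\end{proof}

The first theorem extends the existence criterion and the pole reflection property of~\cite{BC}.

\begin{theorem}\label{th:exist}
The Lyapunov exponents of $\Phi_K$ are $-|\lambda_1|,\dots,-|\lambda_n|$. Almost surely, the states $x_0$ for which Problem~\ref{prob} has a solution form a subspace of dimension $n-\no$.
\end{theorem}

The next two theorems together contain Theorem~\ref{th:main}.

\begin{theorem}\label{th:lower}
For all $T\geq h$,
\begin{equation}\label{eq:lower}
T\cE(T)\geq\int_T^{2T}\cE(t)\,\rd t\geq\sum_{j=1}^n\log\big(1+e^{-2|\lambda_j|T}\big).
\end{equation}
In particular, $\liminf_{T\to\infty}T\cE(T)\geq\no\log2$ and $\limsup_{T\to\infty}T\cE(T)\geq\no$.
\end{theorem}

The pair $(0,I)$ has $T\cE(T)=\no$, so the last inequality is sharp. The bound~\eqref{eq:main} is sharp in three senses:

\begin{theorem}\label{th:sharp}
The following items hold:
\begin{enumerate}
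\item Fix $T>0$ and $\lambda_1,\dots,\lambda_n\in\R$. Among smooth real periodic systems that have these exponents and are uniformly controllable in time $T$, the infimum of $\cE(T)$ is the right-hand side of~\eqref{eq:main}.
\item Fix $T>0$ and $\lambda\in\R$. Among real controllable single-input time-invariant pairs, of any dimension $n$, whose eigenvalues all have real part $\lambda$, the infimum of $\cE(T)/n$ is $T^{-1}\log(1+e^{-2|\lambda|T})$.
\item There is a scalar real-analytic quasi-periodic system with two frequencies, $B=1$, and exponent zero, for which $\liminf_{T\to\infty}T\cE(T)=\log2$.
\end{enumerate}
\end{theorem}

The last theorem concerns individual realizations. Let $\delta_1(T)\geq\dots\geq\delta_n(T)$ be the eigenvalues of $\Delta(T)$.

\begin{theorem}\label{th:path}
The following items hold:
\begin{enumerate}
\item Almost surely, $\delta_j(T)$ decays exponentially for $j>\no$ and, if $\no\geq1$,
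\[
\liminf_{T\to\infty}\;T\,\big(\delta_1(T)\cdots\delta_{\no}(T)\big)^{1/\no}<\infty.
\]
In particular, if $\no\leq1$, then $\liminf_{T\to\infty}T\|\Delta(T)\|<\infty$ almost surely.
\item Let $d\geq2$, and let $\rho$ be a positive nonincreasing function tending to zero. There is a real-analytic quasi-periodic system with at most $d+1$ frequencies, $A$ real diagonal, $B=I$, and $n=\no=d$, such that almost surely
\[
\delta_{d-1}(T)\geq\rho(T)\qquad\mbox{for all sufficiently large }T.
\]
\end{enumerate}
\end{theorem}

Thus, the smallest of the $\no$ neutral eigenvalues returns to the rate $1/T$ infinitely often, while no rate at all can be guaranteed for the others.

\section{Proof of Theorem~\ref{th:exist}}\label{sec:exist}

We use the following standard forms of the multiplicative ergodic theorem~\cite{Arn,Key}. Let $\Psi(t)$ be the transition matrix of $\dot z=M(\sigma_t\omega)z$, with $M$ bounded and measurable.
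\begin{itemize}
\item Almost surely, $t^{-1}\log s_j(\Psi(t))$ converges to a constant $\nu_j$, and $\sum_j\nu_j=\bE\,\Re\tr M$. Every nonzero solution has an exponent $\lim t^{-1}\log\|z(t)\|$, which is one of the $\nu_j$.
\item The solutions with negative (resp.\ nonpositive) exponent form a measurable invariant family of subspaces, whose exponents are the negative (resp.\ nonpositive) $\nu_j$.
\item The theorem applies to the restriction to, and the quotient by, any measurable invariant family of subspaces. The two lists of exponents together make up $\nu_1,\dots,\nu_n$.
\item The exponents of $\Psi^{-\dagger}$ are the $-\nu_j$. A measurable linear conjugacy between two such cocycles preserves the exponents.
\end{itemize}

\subsection{On recurrence}

\begin{lemma}\label{lem:scalar}
Let $S(t,\omega)$ be real and measurable, with $S(t+s,\omega)=S(t,\omega)+S(s,\sigma_t\omega)$ and $|S(t,\omega)|\leq Lt$ for $s,t\geq0$. If $S(t)/t\to0$ almost surely, then almost surely
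\[
\limsup_{T\to\infty}\frac1T\int_0^Te^{S(t)}\rd t>0.
\]
\end{lemma}

\begin{proof}
For $\epsilon>0$, let $G_\epsilon(\omega):=\int_0^\infty e^{S(s)-\epsilon s}\rd s$. It is almost surely finite and at least $1/(L+\epsilon)$. Define
\[
H(t):=\int_t^\infty e^{S(s)-\epsilon s}\rd s=e^{S(t)-\epsilon t}\,G_\epsilon(\sigma_t\omega).
\]
Then $-\dot H/H=1/G_\epsilon(\sigma_t\omega)$. Since $S(s)=o(s)$, we also have $t^{-1}\log H(t)\to-\epsilon$. Birkhoff's theorem therefore gives $\bE[1/G_\epsilon]=\epsilon$. By Fatou's lemma along $\epsilon=1/k$, almost surely $\epsilon G_\epsilon$ does not tend to zero. On the other hand,
\[
\epsilon G_\epsilon=\epsilon^2\int_0^\infty e^{-\epsilon T}\int_0^Te^{S(t)}\rd t\,\rd T,
\]
and this tends to zero whenever the inner integral is $o(T)$.
\end{proof}

\begin{lemma}\label{lem:vector}
Almost surely, every nonzero solution of $\dot z=M(\sigma_t\omega)z$ that satisfies $T^{-1}\int_0^T\|z\|^2\rd t\to0$ has a negative exponent.
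\end{lemma}

\begin{proof}
The initial states of the solutions whose mean square tends to zero form a measurable invariant family of subspaces $\bZ$, of constant dimension by ergodicity. Its exponents are nonpositive, and it contains the family $\bZ_-$ of solutions with negative exponent. All exponents on $\bZ/\bZ_-$ are therefore zero.

Suppose that $d:=\dim(\bZ/\bZ_-)>0$. Let $J(t)$ be the modulus of the determinant of the map induced by $\Psi(t)$ on the quotient, with the quotient norms. Then $S:=(2/d)\log J$ satisfies the hypotheses of Lemma~\ref{lem:scalar}. However, $e^{S(t)}\leq\|\Psi(t)|_{\bZ}\|^2$, and the time average of the right-hand side tends to zero. This is a contradiction.
\end{proof}

\subsection{Reflection of the exponents}

For $\psi\in\bF^n$, let $\psi(t):=\Phi(t)^{-\dagger}\psi$, so that $\psi^\dagger W(T)\psi=\int_0^T\|B^\dagger\psi(t)\|^2\rd t$. Uniform controllability gives $\int_t^{t+h}\|B^\dagger\psi(s)\|^2\rd s\geq c_0\|\psi(t)\|^2$. Integrating over $t$, we obtain
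\begin{equation}\label{eq:obs}
\psi^\dagger W(T)\psi\geq\frac{c_0}{h}\int_0^{T-h}\|\psi(t)\|^2\rd t.
\end{equation}
Let $\bY:=\{\psi:\sup_T\psi^\dagger W(T)\psi<\infty\}$. By~\eqref{eq:obs} and the boundedness of $B$, it consists of the square-integrable adjoint solutions. By Lemma~\ref{lem:vector}, these are the adjoint solutions with negative exponent. The exponents of $\Phi^{-\dagger}$ on $\bY$ are thus the $-\lambda_j$ with $\lambda_j>0$. By duality, $\bY^\perp$ is invariant under $\Phi$, with exponents the $\lambda_j\leq0$.

We claim that $\bY$ is the range of $K$. Since $K\leq W(T)^{-1}$, we have $KW(T)K\leq K$, so the range lies in $\bY$. Conversely, if $\psi\in\bY$ and $Kx=0$, then
\[
|\psi^\dagger x|^2\leq\big(\psi^\dagger W(T)\psi\big)\big(x^\dagger W(T)^{-1}x\big)\to0 .
\]
This proves the claim, and hence $\ker K=\bY^\perp$.

On $\ker K$, the feedback vanishes and $\Phi_K=\Phi$. Moreover,~\eqref{eq:ric} gives
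\[
K(\sigma_t\omega)\,\Phi_K(t)=\Phi(t)^{-\dagger}K(\omega),
\]
so $K$ conjugates $\Phi_K$ on $\bF^n/\ker K$ to $\Phi^{-\dagger}$ on $\bY$. The exponents of $\Phi_K$ are therefore the $-|\lambda_j|$.

By Lemma~\ref{lem:vector} again, a nonzero closed-loop solution tends to zero if and only if its exponent is negative. These solutions span a space of dimension $n-\no$, and Proposition~\ref{prop:square} completes the proof. \qed

\smallskip
Comparing the sums of the exponents of $\Phi$ and $\Phi_K$ yields a Bode-type identity (cf.~\cite{Igl}), which we use below:
\begin{equation}\label{eq:bode}
\bE\,\tr(B^\dagger KB)=2\sum_j\lambda_j^+ .
\end{equation}

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

For $T\geq h$, the matrix $W(T,\omega)$ and its inverse are bounded uniformly in $\omega$. Let $f(T):=\bE\log\det W(T)$.

\begin{lemma}\label{lem:f}
For $h\leq T\leq S$,
\[
f(S)-f(T)=\int_T^S\cE(t)\,\rd t+2(S-T)\sum_j\lambda_j^- .
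\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Xdot}, $\frac{\rd}{\rd t}\log\det X=2\Re\tr A-\tr(B^\dagger X^{-1}B)$. Integrate over $[0,S-T]$ and take expectations. By stationarity,
\[
f(S)-f(T)=\int_T^S\bE\,\tr\big(B^\dagger W(t)^{-1}B\big)\rd t-2(S-T)\sum_j\lambda_j .
\]
The lemma now follows from~\eqref{eq:bode}.
\end{proof}

\begin{lemma}\label{lem:double}
For $T\geq h$, we have $f(2T)-f(T)\geq\sum_j\log(1+e^{-2\lambda_jT})$.
\end{lemma}

\begin{proof}
Write $V(\omega):=W(T,\omega)$ and
\[
N(\omega):=V(\sigma_T\omega)^{1/2}\,\Phi(T,\omega)^{-\dagger}\,V(\omega)^{-1/2}.
\]
Taking $S=2T$ and $t=T$ in~\eqref{eq:X} gives $V^{-1/2}W(2T)V^{-1/2}=I+N^\dagger N$. Consider the convex increasing function $\phi(y):=\log(1+e^{2y})$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
f(2T)-f(T)=\bE\sum_j\phi\big(\log s_j(N)\big)\geq\sum_j\phi(y_j),\qquad y_j:=\bE\log s_j(N).
\end{equation}

The products of $N$ along an orbit telescope:
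\[
N_k:=N(\sigma_{(k-1)T}\omega)\cdots N(\omega)=V(\sigma_{kT}\omega)^{1/2}\,\Phi(kT,\omega)^{-\dagger}\,V(\omega)^{-1/2}.
\]
Let $\nu_1\geq\dots\geq\nu_n$ be the numbers $-\lambda_j$ in decreasing order. Since $V^{\pm1}$ are bounded, $k^{-1}\log s_j(N_k)\to T\nu_j$ almost surely and boundedly. For each $l$, the product $s_1\cdots s_l$ is submultiplicative, so
\[
y_1+\dots+y_l\geq\frac1k\,\bE\sum_{j\leq l}\log s_j(N_k)\;\longrightarrow\;T(\nu_1+\dots+\nu_l).
\]
Both sequences are nonincreasing, and thus $(y_j)$ weakly majorizes $(T\nu_j)$. As $\phi$ is convex and increasing, the Tomi\'c--Weyl inequality~\cite{MOA} gives $\sum_j\phi(y_j)\geq\sum_j\phi(T\nu_j)$. Combining this with~\eqref{eq:jensen} proves the lemma.
\end{proof}

Since $\log(1+e^{-2\lambda T})=2T\lambda^-+\log(1+e^{-2|\lambda|T})$, the two lemmas give the second inequality in~\eqref{eq:lower}. The first holds because $\cE$ is nonincreasing. Finally, the right-hand side of~\eqref{eq:lower} is at least $\no\log2$. If $t\cE(t)\leq c$ for all large $t$, then $\int_T^{2T}\cE\leq c\log2$ for large $T$, whence $c\geq\no$. \qed

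\section{The case of individual realizations}\label{sec:path}

In this section we prove item~1 of Theorem~\ref{th:path}. Let $\Psi:=\Phi_K^{-\dagger}$, whose exponents are the $|\lambda_j|$ by Theorem~\ref{th:exist}. Let $\bZ$ be its $\no$-dimensional invariant subspace with zero exponents. Let $\gamma$ be the smallest positive exponent, or $\gamma:=1$ if there is none. Fix $L\geq\gamma$ bounding $\|A-BB^\dagger K\|$, so that $\|\Psi(t)^{\pm1}\|\leq e^{Lt}$.

Almost surely, for all large $t$, all $z\in\bZ$, and all $y\in\bZ^\perp$,
\begin{equation}\label{eq:split}
\|\Psi(t)z\|\leq e^{\gamma t/4}\|z\|\quad\mbox{and}\quad\|\Psi(t)y\|\geq e^{3\gamma t/4}\|y\|.
\end{equation}
The first inequality is immediate. For the second, suppose that $k:=n-\no\geq1$, and let $s_*$ be the smallest singular value of $\Psi|_{\bZ^\perp}$. Then
\[
|\det\Psi|\leq\|\Psi|_{\bZ}\|^{\no}\,s_1(\Psi)\cdots s_{k-1}(\Psi)\,s_*,
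\]
and comparing growth rates gives $\liminf t^{-1}\log s_*\geq\gamma$.

Put $\kappa:=\gamma/(16L)$, and define a positive operator $G=G(T)$ on $\bZ$ by
\[
z^\dagger Gz:=\int_0^{\kappa T}\|\Psi(t)z\|^2\rd t .
\]
For large $T$,
\begin{equation}\label{eq:Gbounds}
\frac1{4L}\,I\leq G\leq\frac{1}{2L}\,e^{\gamma T/8}I .
\end{equation}

\begin{lemma}\label{lem:block}
Almost surely, there is a $c>0$ such that for all large $T$, all $z\in\bZ$, and all $y\in\bZ^\perp$,
\[
(z+y)^\dagger W_K(T)(z+y)\geq c\,\big(z^\dagger Gz+e^{\gamma T/4}\|y\|^2\big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:obs} applied to the closed-loop pair, it suffices to bound
\[
Q:=\int_0^{T-h}\|\Psi(t)(z+y)\|^2\rd t
\]
from below. We distinguish two cases.

\xc{The case $\|y\|\geq e^{-\gamma T/4}\|z\|$.} For $T-h-1\leq t\leq T-h$ and $T$ large,~\eqref{eq:split} gives
\[
\|\Psi(t)z\|\leq e^{\gamma T/2}\|y\|\leq\tfrac12\|\Psi(t)y\| .
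\]
Hence $Q\geq c'e^{3\gamma T/2}\|y\|^2$ for a constant $c'>0$. This suffices, because $z^\dagger Gz\leq(2L)^{-1}e^{5\gamma T/8}\|y\|^2$ by~\eqref{eq:Gbounds}.

\xc{The case $\|y\|<e^{-\gamma T/4}\|z\|$.} For $0\leq t\leq\kappa T$ and $T$ large,
\[
\|\Psi(t)y\|\leq e^{2Lt-\gamma T/4}\|\Psi(t)z\|\leq\tfrac12\|\Psi(t)z\| .
\]
Hence $Q\geq\frac14z^\dagger Gz$. This suffices, because $e^{\gamma T/4}\|y\|^2\leq e^{-\gamma T/4}\|z\|^2\leq z^\dagger Gz$ for large $T$.
\end{proof}

By Proposition~\ref{prop:square} and Lemma~\ref{lem:block},
\[
\Delta(T)\leq c^{-1}\diag\big(G^{-1},\,e^{-\gamma T/4}I\big)\quad\mbox{on }\bZ\oplus\bZ^\perp .
\]
By~\eqref{eq:Gbounds}, for large $T$ the $\no$ largest eigenvalues on the right come from the first block. Therefore $\delta_j\leq c^{-1}e^{-\gamma T/4}$ for $j>\no$, and $\delta_1\cdots\delta_{\no}\leq c^{-\no}/\det G$.

Suppose now that $\no\geq1$. Let $J(t)$ be the modulus of the determinant of $\Psi(t)$ as a map from $\bZ(\omega)$ to $\bZ(\sigma_t\omega)$, and let $S:=(2/\no)\log J$. Minkowski's determinant inequality gives
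\[
(\det G)^{1/\no}\geq\int_0^{\kappa T}e^{S(t)}\rd t .
\]
The exponents on $\bZ$ vanish, so Lemma~\ref{lem:scalar} applies to $S$. It shows that the right-hand side exceeds a positive multiple of $T$ along a sequence $T\to\infty$. This proves item~1. \qed

\section{The case of periodic and quasi-periodic systems}\label{sec:ex}

It remains to prove Theorem~\ref{th:sharp} and item~2 of Theorem~\ref{th:path}. In view of Theorem~\ref{th:lower}, only upper bounds on $\cE$ are needed for the former.

\subsection{Proof of items 1 and 2 of Theorem~\ref{th:sharp}}

Fix $0<\beta<1/2$ and put $\tau:=T/(1+\beta)$.

\xc{Proof of item~1.} Let $b\not\equiv0$ be a smooth real $\tau$-periodic function supported in $[0,\beta\tau]+\tau\mathbb{Z}$. Take $\Omega=\R/\tau\mathbb{Z}$, $A=\diag(\lambda_1,\dots,\lambda_n)$, and $B=bI$. Since $T>\tau$, this system is uniformly controllable in time $T$.

Consider a coordinate with exponent $\lambda$, and let $w(t):=e^{-2\lambda t}b(t)^2$. At the phase $t$, this coordinate contributes $w(t)/\int_t^{t+T}w$ to $\tr(B^\dagger W(T)^{-1}B)$. For $0\leq t\leq\beta\tau$,
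\[
\int_t^{t+T}w=\int_t^{\beta\tau}w+e^{-2\lambda\tau}\int_0^{\beta\tau}w .
\]
The contribution is thus minus the logarithmic derivative of this expression, and its mean over a period is $\tau^{-1}\log(1+e^{2\lambda\tau})$. Subtracting~\eqref{eq:bode}, we obtain
\[
\cE(T)=\frac1\tau\sum_j\log\big(1+e^{-2|\lambda_j|\tau}\big).
\]
Now let $\beta\to0$. \qed

\xc{Proof of item~2.} Let $n=2k+1$, $A=\diag(\lambda+2\pi\mathrm{i}j/\tau)_{|j|\leq k}$, and $B=(1,\dots,1)^\top$. This pair is controllable and has a real characteristic polynomial, so it is similar to a real pair. The Gramians $W(\tau)$ and $W(T)$ are Toeplitz matrices with entries $\int_0^\tau\varphi(s)e^{-2\pi\mathrm{i}(j-l)s/\tau}\rd s$, where respectively
\[
\varphi(s)=e^{-2\lambda s}\quad\mbox{and}\quad\varphi(s)=e^{-2\lambda s}\big(1+e^{-2\lambda\tau}\mathbf{1}_{[0,\beta\tau]}(s)\big).
\]
For $\varphi$ bounded above and away from zero, Szeg\H{o}'s first limit theorem~\cite{GS} states that $n^{-1}\log\det$ of such a matrix tends to $\log\tau+\tau^{-1}\int_0^\tau\log\varphi$. Hence
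\[
\lim_{n\to\infty}\frac{f(T)-f(\tau)}{n}=\beta\log(1+e^{-2\lambda\tau}).
\]
By Lemma~\ref{lem:f} and the monotonicity of $\cE$,
\[
\beta\tau\,\cE(T)\leq f(T)-f(\tau)-2\beta\tau n\lambda^- .
\]
It follows that $\limsup_{n\to\infty}\cE(T)/n\leq\tau^{-1}\log(1+e^{-2|\lambda|\tau})$, and we let $\beta\to0$. \qed

\subsection{Scalar quasi-periodic systems}

Let $\mathcal{A}$ be the Banach space of real functions $a$ on $\bT^2$ with zero mean and
\[
\|a\|:=\sum_{j,l}|\hat a(j,l)|\,e^{|j|+|l|}<\infty .
\]
Its elements are real-analytic, and the trigonometric polynomials are dense in it. To a point $(\alpha,a)$ of $\cX:=\R\times\mathcal{A}$ we associate the system
\[
\dot x=a(\sigma_t\omega)x+u,\qquad\sigma_t\omega:=\omega+t(1,\alpha),\quad\omega=(\omega_0,\omega_1)\in\bT^2 .
\]
Its Gramian is
\[
W(T,\omega)=\int_0^Tw(t)\,\rd t,\qquad w(t):=\exp\Big(-2\int_0^ta(\sigma_s\omega)\,\rd s\Big).
\]
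For fixed $T$, it is continuous in $(\alpha,a,\omega)$, and $\bar\cE(T):=\int_{\bT^2}W(T,\omega)^{-1}\rd\omega$ is continuous on $\cX$. If $\alpha$ is irrational, the flow is ergodic and the exponent is zero. Then $K=0$ almost surely by~\eqref{eq:bode}, and $\bar\cE=\cE$.

\begin{lemma}\label{lem:dense}
Let $O\subseteq\cX$ be open and nonempty, and let $0<\beta<1$. The following items hold:
\begin{enumerate}
\item There are a point of $O$, a compact set $E\subseteq\bT^2$ of measure greater than $1-\beta$, and a constant $M$, such that $W(T,\omega)\leq M$ at this point for all $T>0$ and $\omega\in E$.
\item There are a point of $O$ and a $T>1/\beta$ at which $T\bar\cE(T)<(1+2\beta)\log2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $(p/q,b)\in O$, with $p$ and $q$ coprime, such that $b$ is a trigonometric polynomial and $j+lp/q\neq0$ whenever $\hat b(j,l)\neq0$. Given $b$, the last condition excludes only finitely many rationals. There is then a $C$ such that $|\int_0^tb(\sigma_s\omega)\rd s|\leq C$ for all $t$, all $\omega$, and all $\alpha$ near $p/q$. The variable $\xi:=q\omega_1-p\omega_0$ is uniformly distributed on $\bT$ and moves with speed $q\alpha-p$.

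\xc{Proof of item~1.} Let $g$ be a real trigonometric polynomial on $\bT$ with zero mean, such that $\{g\geq1\}$ has measure greater than $1-\beta$. For instance, take $g=2(1-F)$ with $F$ a Fej\'er kernel of high order. Set $\alpha:=p/q$ and $a:=b+\epsilon g(\xi)$, with $\epsilon>0$ so small that $(\alpha,a)\in O$. Then $\xi$ is constant along orbits. On $E:=\{g(\xi)\geq1\}$, we have $w(t)\leq e^{2C-2\epsilon t}$, so $M:=e^{2C}/(2\epsilon)$ works.

\xc{Proof of item~2.} Fix a small $\epsilon>0$ and set $a:=b+\epsilon\sin2\pi\xi$. Choose integers $p'$ and $\tau$ with $qp'-p\tau=1$ and $\tau$ large, and set $\alpha:=p'/\tau$. Then $(\alpha,a)\in O$, the flow has period $\tau$, and $\xi$ moves with speed $1/\tau$. The integral of $a$ along an orbit is bounded in $t$, so $w$ is $\tau$-periodic. Up to a factor independent of $t$ and a factor in $[e^{-2C},e^{2C}]$, the function $w(t)$ equals
\[
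\exp\Big(\frac{\epsilon\tau}{\pi}\cos2\pi(\xi+t/\tau)\Big).
\]
Let $[t_0,t_1]$ be an interval of length $\beta\tau$ centered at a maximum of this cosine, and let $\mu:=\int_0^\tau w$. As $\tau\to\infty$, we have $\mu^{-1}\int_{t_1}^{t_0+\tau}w\to0$, uniformly in $\omega$.

Take $T:=(1+\beta)\tau$. For every $t$, we have $\int_t^{t+T}w\geq\mu$, and for $t\in[t_0,t_1]$ we have $\int_t^{t+T}w\geq\mu+\int_t^{t_1}w$. Since $W(T,\sigma_t\omega)^{-1}=w(t)/\int_t^{t+T}w$, it follows that
\[
\int_{t_0}^{t_0+\tau}W(T,\sigma_t\omega)^{-1}\rd t\leq\log\Big(1+\frac1\mu\int_{t_0}^{t_1}w\Big)+\frac1\mu\int_{t_1}^{t_0+\tau}w\leq\log2+o(1).
\]
The integrand is $\tau$-periodic and the flow preserves Lebesgue measure. Averaging over $\omega$ thus gives $\tau\bar\cE(T)\leq\log2+o(1)$, which proves the item for large $\tau$.
\end{proof}

\xc{Proof of item~3 of Theorem~\ref{th:sharp}.} For each integer $k\geq2$, consider the points of $\cX$ at which $T\bar\cE(T)<(1+2/k)\log2$ for some $T>k$. They form an open set, which is dense by Lemma~\ref{lem:dense}. The points with $\alpha$ irrational form a residual set. By Baire's theorem, a residual set of points has $\alpha$ irrational and $\liminf T\cE(T)\leq\log2$. Theorem~\ref{th:lower} gives the reverse inequality. \qed

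\subsection{Proof of item 2 of Theorem~\ref{th:path}}

We construct $d$ points of $\cX$ by improving them in cyclic order. Let $i(k)\in\{1,\dots,d\}$ be the residue of $k$ modulo $d$, and fix an enumeration of the rationals. Put $O_k:=\cX$ for $k\leq0$, and $T_0:=0$.

As soon as the open set $O_{k-d}$ has been defined, we apply item~1 of Lemma~\ref{lem:dense}, with $\beta=2^{-k}$, to the part of $O_{k-d}$ where $\alpha$ is not among the first $k$ rationals. This yields a point $z_k$, a compact set $E_k$, and a constant $M_k$. At the start of step $k\geq1$, these data are therefore known for all indices up to $k+d-1$. Step $k$ consists of two choices:
\begin{enumerate}
\item[$(i)$] Choose $T_k>T_{k-1}+1$ such that $\rho(T_k)\leq1/(2M_j)$ for $k<j\leq k+d-1$.
\item[$(ii)$] Choose an open ball $O_k$ around $z_k$, of radius less than $1/k$, whose closure lies in $O_{k-d}$ and avoids the first $k$ rational values of $\alpha$. By continuity and the compactness of $E_k$, we can take it so small that $W(T_k,\omega)\leq2M_k$ on $\overline{O_k}\times E_k$.
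\end{enumerate}
For each $i$, the closed balls $\overline{O_k}$ with $i(k)=i$ shrink to a point $(\alpha_i,a_i)$, and $\alpha_i$ is irrational.

Let $\Omega$ be the closure of the line $\R(1,\alpha_1,\dots,\alpha_d)$ in $\bT^{d+1}$, with its Haar measure. It is a torus on which translation along this line is ergodic. Define
\[
A(\omega):=\diag\big(a_1(\omega_0,\omega_1),\dots,a_d(\omega_0,\omega_d)\big)\quad\mbox{and}\quad B:=I .
\]
Each pair $(\omega_0,\omega_i)$ is uniformly distributed on $\bT^2$, because $\alpha_i$ is irrational. Hence all exponents vanish, $K=0$ almost surely, and $\Delta(T)=\diag(W_1(T)^{-1},\dots,W_d(T)^{-1})$, where the $W_i$ are the scalar Gramians.

By the Borel--Cantelli lemma, almost surely $(\omega_0,\omega_{i(j)})\in E_j$ for all large $j$. Let $k$ be large and $T_k\leq T\leq T_{k+1}$. For $k<j\leq k+d-1$, choices $(ii)$ and $(i)$ give
\[
W_{i(j)}(T)\leq W_{i(j)}(T_j)\leq2M_j\leq\frac1{\rho(T_k)}\leq\frac1{\rho(T)} .
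\]
These $d-1$ indices $i(j)$ are distinct, so $\delta_{d-1}(T)\geq\rho(T)$. \qed

\mab{On the number of frequencies.} For $d=2$ the example uses three frequencies, and two would not suffice for a diagonal system with $B=I$. Indeed, let the diagonal entries be $C^1$ functions on $\bT^2$ with zero mean, and let $q$ be the denominator of a convergent of the irrational frequency $\alpha$. The Denjoy--Koksma inequality~\cite{Her} bounds the integral of each entry along any orbit segment of length $q$ by a constant $C$ independent of $q$. Hence $\int_t^{t+q}w\geq e^{-2C}\int_0^qw$ for $0\leq t\leq q$. Averaging $w(t)/\int_t^{t+q}w$ over $t$ and $\omega$ gives $\bE[W_i(q)^{-1}]\leq e^{2C}/q$ for every $i$. Fatou's lemma then yields $\liminf T\|\Delta(T)\|<\infty$ almost surely. We do not know whether the same holds for non-diagonal analytic systems with two frequencies.

\end{document}
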